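# The Price of Confidence Gating in Mixtures of Weak & Strong Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mowst (Zeng et al., 2024) combines experts without a router: they are consulted in order, and each decides from its own prediction whether to answer. We determine the worst-case price of this design for binary tasks whose class probability is $\beta$-Hölder ($\beta\le1$), with inputs uniform on a ball of fixed dimension $d\ge2$. Let $\delta=\varepsilon^{1/\beta}$, and let weak expert $i$ be an arbitrary function of $d-k_i$ linear features, where $1\le k_i<d$. If every answer must be $\varepsilon$-accurate, the weak experts can take a share $\Theta(\min\{1,\sum_i\delta^{k_i+2}\})$ of the inputs off a strong expert. No choice of confidence function does better. A router with convex cells achieves $\Theta(\min\{1,\sum_i\delta^{k_i}\})$, so confidence gating costs exactly two dimensions at every expert strength.

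For $N$ linear experts with quasiconvex confidence, the optimal excess cross-entropy is $\Theta(N^{-2\beta/(d+1)})$. Nesting halfspace cascades $L<d$ levels deep changes the effective dimension to exactly $d+2^{1-L}$. Finally, for Gaussian inputs we give a target that six averaged experts, each reading $d/2$ features, fit to any precision. A cascade of such experts needs exponentially many if every answer must meet a fixed tolerance.

## 1 Introduction

A Mixture-of-Experts (MoE) usually has a router, which inspects the input and selects an expert. Zeng et al. (2024) replace the router with the experts' own confidence. In their Mowst model, a weak expert answers when its prediction is far from uniform, and otherwise passes the input on. They prove that a Multi-Layer Perceptron (MLP) combined with a Graph Convolutional Network (GCN) is more expressive than the GCN. Their proof rests on a blind spot: the GCN cannot see certain changes in the features, and the MLP can.

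They also define mixtures of many progressively stronger experts, and ask whether the design is a general paradigm for MoE. Their guarantee for this case is that the mixture is as expressive as each member. It leaves the central questions open. Can experts that all have blind spots jointly replace a strong expert? How much of its work can they take? What is lost by having no router?

The difficulty is geometric. An expert that is blind along a line treats all unanswered inputs on that line alike. Where the target varies, it can therefore answer only if the unanswered part of the line is short. A cascade must peel the input space from the outside, whereas a router can send an expert directly into the interior. Early experts can help later ones by leaving sharp corners that are easy to cut off. A lower bound has to account for all such cooperation.

**Contributions.** We answer these questions up to constant factors for Hölder targets in fixed dimension. The table gives the worst-case number of weak experts needed for excess loss of order $\varepsilon^2$, where $\delta=\varepsilon^{1/\beta}$.

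| Experts | Gating | Number of experts |
|---|---|---|
| arbitrary, blind to $k$ directions | router with convex cells | $\Theta(\delta^{-k})$ |
| arbitrary, blind to $k$ directions | confidence, convex gates | $\Theta(\delta^{-(k+2)})$ |
| linear | quasiconvex confidence | $\Theta(\delta^{-(d+1)})$ |
| linear | halfspace cascades nested $L<d$ deep | $\Theta(\delta^{-(d+2^{1-L})})$ |
| linear | halfspace cascades nested $L\ge d$ deep | $\Theta(\delta^{-d})$ |

When every answer must be $\varepsilon$-accurate, the second row holds for arbitrary gates, and we find the share that any list of experts of mixed strengths can cover (Theorem 2.3). The main tool is an inequality that charges each cut to the surface area it removes. It also shows that the exponent $d+1$ in Hanin & Sellke's (2017) approximation by max-min strings is optimal. Lastly, we separate the two variants of Mowst exponentially in high dimension (§2.5). All proofs are in Appendix A, and Appendix B lists what remains open.

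## 2 Confidence-Gated Mixtures

§2.1 defines the model. §2.2 and §2.3 determine the share of the weak experts and the optimal training loss. §2.4 adds routing one level at a time, and §2.5 treats the averaged variant.

**Notations.** Let $B$ be the unit ball of $\mathbb R^d$, with $d\ge2$. Except in §2.5, the input $x$ is uniform on $B$. Labels are binary, and a prediction is the probability assigned to class 1. The true probability $\eta$ lies in

$$\mathcal H_\beta=\{\eta:B\to[\tfrac14,\tfrac34]\ :\ |\eta(x)-\eta(x')|\le|x-x'|^\beta\},\qquad 0<\beta\le1 .$$

We write $\sigma$ for the logistic function. The positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $d$ and $\beta$ unless stated otherwise.

### 2.1 Mowst

**Definition 2.1.** An expert of *width* $r$ is a function $p(x)=g(Wx)$, where $W\in\mathbb R^{r\times d}$ and $g:\mathbb R^r\to[0,1]$ is Borel. It is *weak* if $1\le r\le d-1$, and its *blind dimension* is $k=d-r$. A *linear* expert has the form $\sigma(w\cdot x+b)$.

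An MLP with $r$ first-layer neurons has width $r$, whatever its depth. On a graph with a fixed receptive field, let $x$ stack the features of that field. A GCN then has width at most the number of its first-layer pre-activations.

**Inference.** Given experts $p_1,\dots,p_N$ and Borel confidence functions $C_i:[0,1]\to[0,1]$, expert $i$ answers with probability

$$w_i(x)=C_i(p_i(x))\prod_{j<i}\big(1-C_j(p_j(x))\big).$$

A confidence function is *standard* if it satisfies Definition 2.1 of Zeng et al. (2024). That is, it is a non-decreasing function of a continuous quasiconvex dispersion, and both vanish exactly at $1/2$. Such a function is quasiconvex. An example is $C_\circ(p)=\mathbf 1\{p\ne1/2\}$.

**Routed baseline.** In a *routed mixture*, the $w_i$ are indicators of disjoint convex cells. This includes top-1 linear routers and trees of linear tests. Some such restriction is needed, since an unrestricted router could compute $\eta$ itself.

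### 2.2 The share of the weak experts

Suppose all $N$ experts are weak, and any input they decline goes to a perfect strong expert.

**Definition 2.2.** A mixture is *$\varepsilon$-safe* if, for almost every $x$, $w_i(x)>0$ implies $|p_i(x)-\eta(x)|\le\varepsilon$. Its *coverage* is $\mathbb E\sum_iw_i(x)$.

**Theorem 2.3.** *Fix blind dimensions $k_1,\dots,k_N\in\{1,\dots,d-1\}$ and $0<\varepsilon\le1$. Let $\delta=\varepsilon^{1/\beta}$ and $\kappa=\sum_i\delta^{k_i+2}$.*

1. *Every $\eta\in\mathcal H_\beta$ has an $\varepsilon$-safe Mowst with these blind dimensions, confidence function $C_\circ$, and coverage at least $\min\{1,c\kappa\}$.*
2. *There is an $\eta\in\mathcal H_\beta$, depending only on $d,\beta,\varepsilon$, for which every $\varepsilon$-safe Mowst with these blind dimensions has coverage at most $C\kappa$. This holds for arbitrary confidence functions.*

**Proposition 2.4.** *For routed mixtures, both bounds hold with $\kappa$ replaced by $\sum_i\delta^{k_i}$.*

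We draw three conclusions.

1. *Universality.* Once $\kappa\ge1/c$, the strong expert is never called. Experts of width one suffice for this.
2. *Additivity.* Expert $i$ is worth a share of order $\delta^{k_i+2}$. Reordering the experts or redesigning their confidence changes the optimal coverage by at most a constant factor.
3. *A uniform price.* Routing makes each expert more useful by a factor of order $\delta^{-2}$, whatever its strength. Experts that miss a single direction must number $\delta^{-3}$ under confidence gating, and $\delta^{-1}$ under a router.

The theorem also bounds inference cost, because it applies to every prefix of the cascade. For the hard target and blind dimension $k$, at least half of the inputs remain unanswered after $c\delta^{-(k+2)}$ experts.

### 2.3 Training loss

We now remove the strong expert by setting $C_N\equiv1$, and allow inaccurate answers. The population cross-entropy objective of Mowst exceeds the Bayes loss by

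$$\mathcal E=\mathbb E\sum_iw_i(x)\,\mathrm{KL}\big(\eta(x)\,\|\,p_i(x)\big).$$

The *optimal excess loss* of a model class is $\sup_{\eta\in\mathcal H_\beta}\inf\mathcal E$, where the infimum is over the class.

A Mowst has *convex gates* if each map $x\mapsto C_i(p_i(x))$ is quasiconvex on $\mathbb R^d$. This is automatic for linear experts with standard confidence functions.

**Theorem 2.5.** *Fix blind dimensions $k_1,\dots,k_N\in\{1,\dots,d-1\}$, and let $\delta_*\in(0,1]$ solve $\sum_i\delta_*^{k_i+2}=1$.*

1. *Mowst with these blind dimensions and convex gates has optimal excess loss $\asymp\delta_*^{2\beta}$. If all $k_i=k$, this is $N^{-2\beta/(k+2)}$. Routed mixtures of $N$ such experts whose cells partition $B$ have optimal excess loss $\asymp N^{-2\beta/k}$.*
2. *Mowst with $N$ linear experts and standard confidence functions has optimal excess loss $\asymp N^{-2\beta/(d+1)}$.*

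### 2.4 Hierarchical mixture

Zeng et al. (2024) suggest combining confidence gates with routing in a hierarchy. We measure how much routing is needed to remove the price.

**Definition 2.6.** The *0-level partition* of a convex set $K$ is $\{K\}$. An *$L$-level partition* uses a finite list of halfspaces $H_1,H_2,\dots$, the last of which is the whole space. It forms the *caps*

$$S_j=(K\cap H_j)\setminus\bigcup_{i<j}H_i$$

and gives each cap an $(L-1)$-level partition. An *$L$-level mixture* assigns a linear expert to each cell of such a partition of $B$.

One level is a cascade. Each further level lets an accepted input be routed to a sub-cascade. These partitions are the linear decision trees of rank at most $L$ (Ehrenfeucht & Haussler, 1989).

**Theorem 2.7.** *The optimal excess loss of $L$-level mixtures with at most $N$ experts is*

$$\asymp N^{-2\beta/(d+2^{1-L})}\quad\text{if }1\le L\le d-1,\qquad\qquad \asymp N^{-2\beta/d}\quad\text{if }L\ge d.$$

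*For $L\le d$, the upper bound is also achieved by an ordinary Mowst with confidence function $C_\circ$, whose $N$ experts are ReLU networks of width $L$ and size bounded in terms of $L$.*

Thus each level halves the excess dimension, until level $d$ removes it.

The one-level case also settles the length of *max-min strings*. A string of length $m$ is a function $g_m$, where $g_1$ is affine and each $g_{j+1}$ is the maximum or minimum of $g_j$ and an affine function. Hanin & Sellke (2017) use them to build universal networks of minimal width. Their bound gives length $O(\varepsilon^{-(d+1)/\beta})$ for uniform $\varepsilon$-approximation of a $\beta$-Hölder function.

**Corollary 2.8.** *For every $\varepsilon>0$, some real function on $B$ with $\beta$-Hölder constant at most 1 requires a max-min string of length at least $c\,\varepsilon^{-(d+1)/\beta}$ for uniform error $\varepsilon$.*

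### 2.5 Mowst⋆

The variant Mowst⋆ returns the average $\sum_iw_i(x)p_i(x)$, with $C_N\equiv1$. Zeng et al. (2024) show by convexity that its loss is no larger than that of Mowst. Averaging also multiplies one expert's confidence by another's prediction, and this can save exponentially many experts.

**Theorem 2.9.** *Let $d$ be even, $x\sim\mathcal N(0,I/d)$, and $\eta(x)=\frac12+2^{-11}\cos(8\pi|x|^2)$.*

1. *For every $\tau>0$, a Mowst⋆ with six experts of width $d/2$ and standard confidence functions is within $\tau$ of $\eta$ everywhere.*
2. *Every $2^{-12}$-safe Mowst with $N$ experts of width $d/2$ and arbitrary confidence functions has coverage at most $Ne^{-d/128}$.*

## 3 Related Work

**Cascades and MoE.** Jitkrittum et al. (2023) characterize when confidence is an optimal deferral rule for given models. Noorani et al. (2026) derive optimal budgeted policies for weak-to-strong routing. We instead optimize all experts and gates jointly, and ask how many experts are needed. For routed hierarchical mixtures, Jiang & Tanner (1999) give approximation rates governed by the ambient dimension $d$. Our routed upper bounds are the usual grid constructions.

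**Narrow networks and peeling.** The closest earlier result is that of Hanin & Sellke (2017), who extend an approximation across concentric shells using small caps. Lemma A.3 adapts their idea, and the upper exponent $d+1$ is theirs. Counting parameters stops at exponent $d$. To our knowledge, the matching lower bound and the exponents $k+2$ and $d+2^{1-L}$ are new. Removing slices of small diameter goes back at least to Namioka & Asplund (1967). The link between short chords and curvature appears in the game of Kohn & Serfaty (2006).

**Decision lists.** A cascade with hard gates is a decision list (Rivest, 1987). Our flattening of an $L$-level partition is Blum's (1992) conversion of low-rank trees to lists. Lower bounds for Boolean linear decision lists use monochromatic rectangles (Chattopadhyay et al., 2020), and the proof of Theorem 2.9(2) is a convex analogue of that method. The other cascade lower bounds need an amortized argument, because a single cut can be much larger than the average one.

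## 4 Conclusion

Experts with blind spots can replace a strong expert using only their own confidence. For Hölder targets in fixed dimension, requiring accurate answers makes this cost exactly two dimensions relative to a convex router. For linear experts under cross-entropy the cost is one dimension, and each level of nesting halves it until level $d$ removes it. Both rates follow from one constraint: thick cuts consume surface area, and the unanswered region has a bounded supply.

## Appendix A: Proof and Derivation

### A.1 Proofs related to convex geometry

A *body* is a compact convex subset of $\mathbb R^n$ with nonempty interior. In volume arguments, we replace a convex set by its closure, or by $\emptyset$ if its interior is empty. This changes only a null set.

We write $|K|$ for volume, $\operatorname{per}K$ for surface area (with $\operatorname{per}\emptyset=0$), and $\nu$ for the outer unit normal. For a piece $\Gamma$ of a surface, $|\Gamma|$ is its area. We use three standard facts (Schneider, 2014).

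- **(F1)** Surface area is monotone under inclusion of bodies. So is $\operatorname{per}_eK=\int_{\partial K}\sqrt{1-(\nu\cdot e)^2}$ for any unit vector $e$. The latter is $n$ times the mixed volume of $n-1$ copies of $K$ and the unit disc of $e^\perp$.
- **(F2)** We have $n|K|=\int_{\partial K}(x-x_0)\cdot\nu$ for every $x_0$. Hence $\operatorname{per}K\ge n|K|$ if $K$ lies in the unit ball, and $\operatorname{per}K\le n|K|/\rho$ if $K$ contains a ball of radius $\rho$.
- **(F3)** (John's theorem.) The largest ellipsoid $J\subseteq K$ satisfies $K\subseteq nJ$, where the dilation is about the center of $J$. We write $a_1(K)\ge\dots\ge a_n(K)$ for its semi-axes.

#### A.1.1 The cost of a cut

**Lemma A.1.** *Let $K$ be a body, and let $Z$ be a closed convex set invariant under translation along a unit vector $e$. Put $K'=K\cap Z$, taking $Z=\emptyset$ if $K'$ has empty interior. Define*

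$$v=|K\setminus K'|,\quad \Delta=\operatorname{per}K-\operatorname{per}K',\quad \Gamma=\partial K\setminus Z,\quad \Gamma'=\operatorname{int}K\cap\partial Z .$$

*Then $|\Gamma|=\Delta+|\Gamma'|$. If almost every line parallel to $e$ meets $K\setminus K'$ in length at most $s$, then*

$$v^2\le\tfrac12s^2\,\Delta\,|\Gamma| .$$

*Proof.* The boundary of $K'$ is obtained from that of $K$ by replacing $\Gamma$ with $\Gamma'$. This gives the first claim.

The normals of $K$ and $K'$ agree almost everywhere on their common boundary, and $\nu\cdot e=0$ on $\Gamma'$. By (F1),

$$0\le\operatorname{per}_eK-\operatorname{per}_eK'=\int_\Gamma\sqrt{1-(\nu\cdot e)^2}\ -\ |\Gamma'| .$$

Therefore

$$\Delta\ge\int_\Gamma\Big(1-\sqrt{1-(\nu\cdot e)^2}\Big)\ge\frac12\int_\Gamma(\nu\cdot e)^2 .$$

Each line parallel to $e$ lies inside $Z$ or misses it. So the projection of $K\setminus K'$ along $e$ has area $\frac12\int_\Gamma|\nu\cdot e|$. By Cauchy–Schwarz,

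$$v\le\frac s2\int_\Gamma|\nu\cdot e|\le\frac s2\sqrt{2\Delta|\Gamma|}.\qquad\square$$

#### A.1.2 Trimming narrow fibers

Let $K\subseteq B$ be a body, and let $E$ be a subspace with orthonormal basis $e_1,\dots,e_k$, where $1\le k\le d-1$. Let $P$ be the projection of $K$ onto $E^\perp$. The *fiber* over $u\in P$ is $K_u=K\cap(u+E)$.

Let $\omega(u)$ be the sum of the widths of $K_u$ along $e_1,\dots,e_k$. Since $K_{(1-t)u+tu'}\supseteq(1-t)K_u+tK_{u'}$, the function $\omega$ is concave. Hence

$$Q=\overline{\{u\in\operatorname{int}P:\ \omega(u)\ge s\}}$$

is convex. Define the *trimmed body* $T_{E,s}K=K\cap(Q+E)$. Almost every one of its fibers is an entire fiber of $K$, with positive $k$-dimensional volume and diameter at least $s/k$.

**Lemma A.2.** *Let $K_0=B$, and let $K_i\subseteq T_{E_i,s}K_{i-1}$ be bodies or empty sets, where $\dim E_i=k_i$. Put $D=\operatorname{per}B-\operatorname{per}K_N$. Then*

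$$\sum_{i=1}^N|K_{i-1}\setminus T_{E_i,s}K_{i-1}|\ \le\ sD+C\sqrt{D\textstyle\sum_is^{k_i+2}} .$$

*Proof.* Consider one trimming of a nonempty body. Lemma A.1 applies with $Z=Q+E$ and $e=e_1$, since almost every removed fiber has $\omega<s$.

The new surface $\Gamma'$ lies over $\partial Q\cap\operatorname{int}P$. A concave function is continuous in the interior of its domain, so $\omega=s$ there. Each of these fibers thus has volume at most $s^k$. Also, $Q$ is convex and lies in a unit ball, so its boundary has measure at most $C$. (When $k=d-1$, the boundary has at most two points.) Hence $|\Gamma'|\le Cs^k$.

At step $i$, Lemma A.1 gives $v_i^2\le s^2\Delta_i(\Delta_i+Cs^{k_i})$, so

$$v_i\le s\Delta_i+C\sqrt{\Delta_is^{k_i+2}} .$$

By (F1), $\sum_i\Delta_i\le D$. Summing and applying Cauchy–Schwarz finishes the proof. $\square$

#### A.1.3 Peeling a ball

**Lemma A.3.** *Let $1\le k\le n-1$, $0<h\le1$, and $t_j=1-jh/2$. There is a family $\mathcal P$ of at most $C(n)h^{-k/2}$ orthogonal projections of rank $n-k$ with the following property. For each $j=0,1,\dots$ with $t_j>0$, remove from the unit ball the sets*

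$$\{x:\ |\Pi x|\ge t_j-h\},\qquad \Pi\in\mathcal P,$$

*in any order. Then:*

1. *After stage $j$, no point with $|x|\ge t_{j+1}$ remains.*
2. *A point first removed by $(j,\Pi)$ satisfies $|x|\le t_j$ and $|x-\Pi x|\le\sqrt{2h}$.*

*In particular, at most $C(n)h^{-(k+2)/2}$ removals exhaust the ball.*

*Proof.* Write $x=(a,b)\in\mathbb R^{k+1}\times\mathbb R^{n-k-1}$. For each $\vartheta$ in a $\sqrt h$-net of the sphere $S^k$, include the projection $\Pi x=((\vartheta\cdot a)\vartheta,\,b)$.

For every $a$, some net point has $\vartheta\cdot a\ge(1-h/2)|a|$. For $x$ in the unit ball, this gives $|\Pi x|\ge(1-h/2)|x|\ge|x|-h/2$. So every point with $|x|\ge t_{j+1}$ is removed by the end of stage $j$. This proves (1) and the first half of (2).

If $t_j\ge h$, then $|x-\Pi x|^2\le t_j^2-(t_j-h)^2\le2h$. Otherwise $|x-\Pi x|\le t_j<h\le\sqrt{2h}$. $\square$

For $k=n-1$, each removed set is a union of two halfspaces, which we remove one after the other. Rescaling gives the following statement.

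> (∗) For $n\ge2$ and $0<h\le R$, a ball of radius $R$ in $\mathbb R^n$ has a 1-level partition into at most $C(n)(R/h)^{(n+1)/2}$ cells. Each cell lies in a cylinder of height $h$ and radius $\sqrt{2Rh}$.

**Lemma A.4.** *For $1\le L\le n-1$ and $R\ge1$, a ball of radius $R$ in $\mathbb R^n$ has an $L$-level partition into at most $C(n)R^{\,n+2^{1-L}}$ cells of diameter at most $C(n)$.*

*Proof.* For $L=1$, use (∗) with $h=1/R$.

For $L\ge2$, use (∗) with $h=1$. Each cap lies in a cylinder of height 1 over an $(n-1)$-dimensional ball of radius $\sqrt{2R}$. By induction, give that ball an $(L-1)$-level partition, and extend its halfspaces along the axis of the cylinder. The exponent of $R$ in the total count is

$$\frac{n+1}2+\frac{n-1+2^{2-L}}2=n+2^{1-L}.\qquad\square$$

#### A.1.4 The lower bound for nested partitions

The induction passes through caps of arbitrary shape, so we state the bound for every body.

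**Proposition A.5.** *Let $1\le L\le n-1$ and $0<\theta\le1$. Suppose an $L$-level partition of a body $K\subset\mathbb R^n$ has $M$ marked cells. Suppose each has diameter at most 1, and together they have volume at least $\theta|K|$. Then*

$$M\ \ge\ c(n,\theta)\,|K|\,\frac{a_{L+1}(K)^{\,2^{1-L}}}{\prod_{j>L+1}\min\{1,a_j(K)\}} .$$

*Proof.* Call this statement $\mathsf P(L,n)$. Constants in this proof depend on $n$ and $\theta$.

**Step 1: $\mathsf P(L,L+1)$ implies $\mathsf P(L,n)$ for $n>L+1$.** Center the John ellipsoid $J$ of $K$ at the origin, and let $U$ be the span of its $L+1$ longest axes. For $t\in U^\perp$, the section $K_t=K\cap(t+U)$ inherits an $L$-level partition. Let $M_t$ count the marked cells that meet it.

The projection of a marked cell onto $U^\perp$ lies in a box with sides $\min\{1,2na_j(K)\}$ for $j>L+1$. Hence

$$M\prod_{j>L+1}\min\{1,2na_j(K)\}\ \ge\ \int M_t\,dt. \tag{1}$$

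Put $\tau=\theta/(4n)$. Since $(1-\tau)K+\tau J\subseteq K$, every section meeting $(1-\tau)K$ contains an $(L+1)$-dimensional ball of radius $\tau a_{L+1}(K)$. By (F3), its smallest John semi-axis is at least $\tau a_{L+1}(K)/n$. The other sections have total volume at most $n\tau|K|=\theta|K|/4$.

Sections whose marked fraction is below $\theta/4$ contain marked volume at most $\theta|K|/4$. So the sections that meet $(1-\tau)K$ and have marked fraction at least $\theta/4$ have total volume at least $\theta|K|/2$. On each of them, $\mathsf P(L,L+1)$ gives $M_t\ge c|K_t|\,a_{L+1}(K)^{2^{1-L}}$. Substituting into (1) proves the claim.

**Step 2: most caps are flat.** From now on let $n=L+1$ and $\rho=a_n(K)$. Consider a top-level cap $S$ of positive volume. Let $\Delta_S$ be the drop in the surface area of the remaining body when $S$ is cut off.

The plane spanned by the two shortest John axes of $S$ contains a unit vector $e$ parallel to the cutting hyperplane. (If $S$ is all that remains, take any unit vector in that plane.) Chords of $S$ along $e$ have length at most $2na_{n-1}(S)$. By (F2), the surface $\Gamma$ of Lemma A.1 satisfies $|\Gamma|\le\operatorname{per}S\le n|S|/a_n(S)$. That lemma therefore gives

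$$\Delta_S\ \ge\ \frac{|S|\,a_n(S)}{2n^3a_{n-1}(S)^2}.$$

The drops sum to at most $\operatorname{per}K\le n|K|/\rho$. By Markov's inequality, the caps that violate

$$a_n(S)\ \le\ \frac{8n^4}{\theta}\cdot\frac{a_{n-1}(S)^2}{\rho} \tag{2}$$

have total volume at most $\theta|K|/4$.

Call a cap *good* if it satisfies (2) and has marked fraction at least $\theta/4$. As in Step 1, the good caps have total volume at least $\theta|K|/2$.

**Step 3: $\mathsf P(1,2)$.** With one level, a good cap is a marked cell, so $a_1(S)\le1$. By (F3) and (2), $|S|\le Ca_1(S)a_2(S)\le C/\rho$. There are thus at least $c|K|\rho$ good caps.

**Step 4: $\mathsf P(L-1,L+1)$ implies $\mathsf P(L,L+1)$ for $L\ge2$.** Put $\gamma=2^{2-L}\le1$. Let $S$ be a good cap, and write $a=a_{n-1}(S)$. By $\mathsf P(L-1,n)$, the number of marked cells in $S$ is at least

$$c\,|S|\,\frac{a^\gamma}{\min\{1,a_n(S)\}} .$$

If $a\ge\sqrt\rho$, the fraction is at least $\rho^{\gamma/2}$. If $a<\sqrt\rho$, then (2) shows that it is at least $c\rho\,a^{\gamma-2}\ge c\rho^{\gamma/2}$. Summing over good caps gives $M\ge c|K|\rho^{2^{1-L}}$.

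Steps 1, 3 and 4 prove the proposition by induction on $L$. $\square$

Applying it to a rescaled ball with $\theta=1/2$ gives the form we need.

> (∗∗) Let $1\le L\le d-1$. If cells of diameter at most $s$ cover half of $B$ in an $L$-level partition, then there are at least $c\,s^{-(d+2^{1-L})}$ of them.

### A.2 The hard target

Let $F(x)=\operatorname{dist}(x,\mathbb Z^d)^2$. For $0<\ell\le1$, define

$$\eta_\ell(x)=\sigma\big(\ell^\beta F(x/\ell)/d\big).$$

The function $F/d$ is 1-Lipschitz with values in $[0,1/4]$. Hence $|F(x)-F(x')|/d\le|x-x'|^\beta$, and $\eta_\ell\in\mathcal H_\beta$.

**Lemma A.6.** *There is a $c_0=c_0(d)>0$ with the following property. Let $S\subseteq B$ be a convex set of any dimension with diameter greater than $2d\ell$. Let $p$ be a constant or a linear expert. Then $|p-\eta_\ell|\ge c_0\ell^\beta$ on at least a quarter of $S$, with volume measured in the affine hull of $S$.*

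*Proof.* First consider $F$ on a segment of length $\lambda\ge1$. Each nonconstant coordinate crosses a half-integer at most $2\lambda$ times. So the segment splits into at most $3d\lambda$ intervals, on each of which $F$ is a monic quadratic in arc length.

A monic quadratic has absolute value at most $t$ on a set of length at most $2\sqrt{2t}$. Take $t_0=1/(288d^2)$. Then for every affine function $\phi$,

$$|F-\phi|>t_0\quad\text{on at least half of the segment.} \tag{3}$$

The logit of $\eta_\ell$ lies in $[0,1/4]$, and $\sigma'\ge1/8$ on $[-1,1]$. Put $c_0=t_0/(8d)$. Then (3) gives $|p-\eta_\ell|\ge c_0\ell^\beta$ on at least half of every segment of length at least $\ell$. For the constants $p=0$ and $p=1$, this is immediate.

Now choose $a,b\in S$ with $|a-b|=2d\ell$, and put $\tau=1/(2d)$. For each $x\in S$, the segment $(1-\tau)x+\tau[a,b]$ lies in $S$ and has length $\ell$. So the chords parallel to $b-a$ of length at least $\ell$ cover the set $(1-\tau)S+\tau a$. This set has relative volume at least $(1-\tau)^d\ge1/2$. Integrating over these chords finishes the proof. $\square$

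### A.3 Proofs related to coverage

#### A.3.1 Proof of Theorem 2.3

**Part 1.** Some blind dimension $k$ is shared by $N_k$ experts with $N_k\delta^{k+2}\ge\kappa/d$. Let all other experts predict $1/2$, so that they never answer.

Apply Lemma A.3 with $\sqrt{2h}=(\varepsilon/2)^{1/\beta}$. It uses $M\le C\delta^{-(k+2)}$ removals. Implement removal $(j,\Pi)$ by the expert

$$p(x)=\begin{cases}1/2,&|\Pi x|<t_j-h,\\ \eta(\Pi x),&|\Pi x|\ge t_j-h.\end{cases}$$

In the second case, replace an exact value $1/2$ by $1/2+\varepsilon/4$, and use the value $3/4$ if $\Pi x\notin B$.

This expert has width $d-k$. Under $C_\circ$ it accepts exactly the removed set, and its gate is convex. By Lemma A.3(2), its answers are $\varepsilon$-accurate. If $N_k\ge M$, the coverage is 1.

Otherwise write $N_k=j|\mathcal P|+m$ with $0\le m<|\mathcal P|$, and run the first $j$ stages. By averaging, some $m$ removals of the next stage cover at least a fraction $m/|\mathcal P|$ of the next shell. The shells have non-increasing volumes, so the coverage is at least $N_k/M\ge c\kappa$.

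**Part 2.** Choose $\ell$ with $c_0\ell^\beta=2\varepsilon$, and put $s=3d^2\ell$, so that $s\asymp\delta$. If $s>1/(2d)$, then $\kappa\ge c$ and the claim is trivial. Otherwise take $\eta=\eta_\ell$.

Expert $i$ is constant along some subspace $E_i$ of dimension $k_i$. Define

$$K_0=B,\qquad K_i=T_{E_i,s}K_{i-1}.$$

The unanswered region need not be convex, but it contains these bodies. Precisely, we claim that $w_1=\dots=w_i=0$ almost everywhere on $K_i$.

Assume the claim for $i-1$. Then $w_i=C_i(p_i)$ almost everywhere on $K_{i-1}$. Both $p_i$ and $C_i(p_i)$ are constant on each $E_i$-fiber. Almost every fiber of $K_i$ has positive volume and diameter at least $s/k_i>2d\ell$. By Lemma A.6, the expert errs by at least $2\varepsilon$ on a quarter of such a fiber. Safety and Fubini's theorem force $C_i(p_i)=0$ on almost every such fiber. This proves the claim.

Let $v=|B\setminus K_N|$, so the coverage is at most $v/|B|$. By (F2),

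$$D=d|B|-\operatorname{per}K_N\le dv .$$

Since $sd\le1/2$, Lemma A.2 gives $v\le v/2+C\sqrt{v\sum_is^{k_i+2}}$. Hence $v\le C\kappa$. $\square$

#### A.3.2 Proof of Proposition 2.4

For the construction, choose $k$ with $N_k\delta^k\ge\frac1d\sum_i\delta^{k_i}$. Extend $\eta$ to $\mathbb R^d$ by composing it with the nearest-point projection onto $B$.

A grid of side $\delta/\sqrt d$ in the first $k$ coordinates divides $B$ into $M\le C\delta^{-k}$ convex columns. On each column, predict $\eta$ with those $k$ coordinates frozen at a point of the grid cube. This is an $\varepsilon$-accurate expert of width $d-k$. The $N_k$ largest columns have coverage at least $\min\{1,N_k/M\}$.

For the converse, take $\eta_\ell$ with $c_0\ell^\beta=2\varepsilon$. The claim is trivial if $\ell>1$. Otherwise, Lemma A.6 and safety imply that almost every $E_i$-fiber of cell $i$ has diameter at most $2d\ell$. So the cell has volume at most $C\delta^{k_i}$. $\square$

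### A.4 Proofs related to training loss

We use Pinsker's inequality $\mathrm{KL}(\eta\|p)\ge2(p-\eta)^2$. We also use $\mathrm{KL}(\eta\|p)\le(p-\eta)^2/(p(1-p))$, which is at most $6(p-\eta)^2$ for $p\in[1/4,3/4]$.

#### A.4.1 Proof of Theorem 2.5

**Lower bound for Mowst.** Let $s=c_1\delta_*$ for a small constant $c_1$. Put $\ell=s/(3d^2)$ and $\eta=\eta_\ell$.

Draw independent uniform numbers $q_i\in(0,1)$. Let expert $i$ pass the input on when it lies in

$$Z_i=\{x:\ C_i(p_i(x))\le q_i\}.$$

This reproduces the probabilities $w_i$, so it suffices to bound the loss for fixed $q_1,\dots,q_N$. Each $Z_i$ is convex and invariant along $E_i$, and $Z_N=\emptyset$. Thus expert $i$ answers on a union of entire fibers of the convex set $R_{i-1}=B\cap Z_1\cap\dots\cap Z_{i-1}$.

Define $K_0=B$ and $K_i=Z_i\cap T_{E_i,s}K_{i-1}$. Then $K_i\subseteq R_i$ and $K_N=\emptyset$. By Lemma A.2 with $D=\operatorname{per}B$, the trimmings remove volume at most $Cc_1+Cc_1^{3/2}$. Choose $c_1$ so that this is at most $|B|/2$.

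Every other point lies in $(T_{E_i,s}K_{i-1})\setminus Z_i$ for some $i$. Almost every such point is answered by expert $i$, on a fiber of $R_{i-1}$ with diameter greater than $2d\ell$. So answered fibers of this kind cover at least half of $B$.

By Lemma A.6, the error is at least $c_0\ell^\beta$ on an eighth of $B$. Hence $\mathcal E\ge c\,\delta_*^{2\beta}$. Taking all $k_i=d-1$ gives the lower bound in Part 2.

**Upper bound in Part 1.** Put $\varepsilon=(C_2\delta_*)^\beta$ for a large constant $C_2$. If $\varepsilon>1$, predicting $1/2$ suffices. Otherwise $\kappa\ge C_2^3$, and the construction in §A.3.1 has convex gates and coverage 1. Setting $C_N\equiv1$ changes none of its answers, and $\mathcal E\le6\varepsilon^2$.

**Routed mixtures.** The columns of §A.3.2 give the upper bound. For the lower bound, take $\eta_\ell$ with $\ell=cN^{-1/k}$. Over all cells, the fibers of diameter at most $2d\ell$ have total volume at most $CN\ell^k\le|B|/2$. Lemma A.6 applies to the remaining fibers.

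**Upper bound in Part 2.** We may assume that $N$ is large. Lemma A.4 gives a 1-level partition of $B$ into at most $N$ cells of diameter at most $CN^{-1/(d+1)}$. Write its halfspaces as $\{\phi_i\ge0\}$, with $\phi_i$ affine.

Choose $z_i\ne0$ such that $\sigma(z_i)\in[1/4,3/4]$ is within $CN^{-\beta/(d+1)}$ of $\eta$ on cell $i$. For small $\tau>0$, define

$$p_i(x)=\sigma\big(z_i+\tau\operatorname{sgn}(z_i)\phi_i(x)\big),\qquad 
C_i(p)=\begin{cases}1,&|p-\frac12|\ge|\sigma(z_i)-\frac12|,\\ 0,&p=\frac12,\\ \tau,&\text{otherwise.}\end{cases}$$

These confidence functions are standard. For small $\tau$ and $x\in B$, we have $C_i(p_i(x))=1$ exactly when $\phi_i(x)\ge0$. Unused experts predict $1/2$. As $\tau\to0$, the excess loss converges to that of predicting $\sigma(z_i)$ on cell $i$, which is at most $CN^{-2\beta/(d+1)}$. $\square$

#### A.4.2 Proof of Theorem 2.7

Put $d_L=d+2^{1-L}$ if $L<d$, and $d_L=d$ otherwise.

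**Lower bound.** Suppose cells of diameter at most $2d\ell$ cover half of $B$. Then $N\ge c\ell^{-d_L}$, by (∗∗) if $L<d$ and by comparing volumes if $L\ge d$.

Choose $\ell=c'N^{-1/d_L}\le1$ small enough that this inequality fails. Cells of diameter greater than $2d\ell$ then cover half of $B$. For $\eta=\eta_\ell$, Lemma A.6 gives $\mathcal E\ge c\ell^{2\beta}$.

**Upper bound.** There is an $L$-level partition into at most $N$ cells of diameter at most $CN^{-1/d_L}$. For $L<d$ this is Lemma A.4. For $L\ge d$, use a grid that cuts one coordinate per level. On each cell, predict a constant $q\in[1/4,3/4]\setminus\{1/2\}$ within $CN^{-\beta/d_L}$ of $\eta$.

**Flattening.** Index each cell by the positions of the $L$ halfspaces that accept it, and order the cells lexicographically. Let a cell's halfspaces be $\{\phi_t\ge0\}$ for $t=1,\dots,L$, using $\phi_t\equiv1$ for the whole space.

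A point passes all $L$ tests of its own cell. It fails a test of each earlier cell, at the first level where the two indices differ. Assign to the cell the expert

$$p(x)=\tfrac12+\big(q-\tfrac12\big)\min\Big\{1,\ \Lambda\max\big\{0,\min_t\phi_t(x)\big\}\Big\}.$$

This is a ReLU network on $L$ linear features, with size bounded in terms of $L$. Under $C_\circ$, almost every point is answered by the expert of its own cell. Letting $\Lambda\to\infty$ recovers the upper bound by bounded convergence. $\square$

#### A.4.3 Proof of Corollary 2.8

Let $\Lambda=2\pi/t_0$, and choose $\ell$ with $\ell^\beta/(\Lambda d)=2\varepsilon$. The function

$$f(x)=2\varepsilon\sin\big(\Lambda F(x/\ell)\big)$$

has $\beta$-Hölder constant at most 1. By (3), $F$ varies by at least $t_0$ on every unit segment. So $f$ takes both values $\pm2\varepsilon$ on every segment of length $\ell$.

Suppose $|g_m-f|\le\varepsilon$ on $B$. We can decide whether $g_m>0$ by reading the string from the outside inward. For $\max\{\phi,g_j\}$, answer yes if $\phi>0$. For $\min\{\phi,g_j\}$, answer no if $\phi\le0$. Otherwise continue with $g_j$.

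This gives a 1-level partition into at most $m+1$ convex cells, on each of which the answer is constant. No cell contains a segment of length $\ell$. By (∗∗), $2m\ge m+1\ge c\ell^{-(d+1)}$. $\square$

### A.5 Proof of Theorem 2.9

**Part 1.** We may assume $\tau\le1/4$. Split $x=(a,b)$ into halves, and put $\alpha=8\pi|a|^2$ and $\gamma=8\pi|b|^2$. Then $\cos(\alpha+\gamma)=\sum_{j=1}^3\phi_j(a)\psi_j(b)$, where

$$(\phi_1,\phi_2,\phi_3)=(\cos\alpha,\ -\sin\alpha,\ \sin\alpha-\cos\alpha),\qquad(\psi_1,\psi_2,\psi_3)=(2+\cos\gamma,\ 2+\sin\gamma,\ 2).$$

Set $\psi_0=1$ and $u_j=1-\psi_j/(4\psi_{j-1})\in(0,1)$. For $j=1,2,3$, define two experts.

- Expert $2j-1$ reads $b$ and predicts $\frac12+\tau u_j$. Its confidence function is $\min\{1,|p-\frac12|/\tau\}$, so its confidence is $u_j$.
- Expert $2j$ reads $a$ and predicts $\frac12+2^{-11}m_j\phi_j$, where $(m_1,m_2,m_3)=(8,64,256)$. An exact value $\frac12$ is replaced by $\frac12+\tau$. Experts 2 and 4 use $\frac12C_\circ$, and expert 6 is last.

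The products telescope to $w_{2j}=\psi_j/m_j$. The output is therefore $\frac12+2^{-11}\sum_j\phi_j\psi_j=\eta$, up to an error of at most $\tau$.

**Part 2.** Let $E_i$ be a subspace of dimension $k=d/2$ along which expert $i$ is constant. Put $K_0=\mathbb R^d$. Let $K_i$ be the union of the $E_i$-fibers of $K_{i-1}$ whose conditional Gaussian measure exceeds $e^{-d/128}$. Each step discards probability at most $e^{-d/128}$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). So the measure of a fiber is a log-concave function of its position, and each $K_i$ is convex by induction.

Write a retained fiber as $u+S$, with $u\perp E_i$ and $S\subseteq E_i$ convex. The coordinate $z\in E_i$ has law $\mathcal N(0,I/d)$. The set $S$ contains points of two kinds.

- It contains a point with $|z|^2>3/8$. Indeed, the bound $\Pr[\chi_k^2\le k-2\sqrt{kt}]\le e^{-t}$ (Laurent & Massart, 2000) with $t=k/64$ gives $\Pr[|z|^2\le3/8]\le e^{-d/128}$.
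- It contains a point with $|z|^2<1/8$. Otherwise, by convexity, it would lie in a halfspace at distance $\sqrt{1/8}$ from the origin, whose measure is at most $e^{-d/16}$.

Thus $|x|^2=|u|^2+|z|^2$ sweeps an interval of length $1/4$ on the fiber, and $\eta$ takes both values $\frac12\pm2^{-11}$ there. The fiber is convex with nonempty interior in $u+E_i$, and $\eta$ is continuous. So every constant errs by more than $2^{-12}$ on a subset of positive measure.

The induction in §A.3.1, Part 2, now shows that $w_1=\dots=w_N=0$ almost everywhere on $K_N$. The coverage is at most $\Pr[x\notin K_N]\le Ne^{-d/128}$. $\square$

## Appendix B: Limitations

The results concern worst-case representation, and say nothing about whether gradient training finds our constructions. Outside Theorem 2.9, the constants depend on $d$. The upper bounds choose each expert's linear features freely, which weight sharing in a graph network may prevent.

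Three lower bounds remain open.

1. For arbitrary gates, we prove the exponent $k+2$ only for safe mixtures. The bound on average loss assumes convex gates.
2. For $2\le L<d$, we prove that $d+2^{1-L}$ is optimal only among $L$-level mixtures. For an ordinary Mowst of fixed-size ReLU experts, it is only an upper bound.
3. Our cascade lower bounds do not apply to Mowst⋆, whose optimal excess loss over $\mathcal H_\beta$ we do not determine.
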